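\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\ab{\mathbf{a}}
\def\tb{\mathbf{t}}
\def\wb{\mathbf{w}}
\def\pib{\boldsymbol{\pi}}
\def\eps{\varepsilon}
\def\dist{\mathrm{dist}}
\newcommand{\Treed}{\mathbb{T}_{d}}
\newcommand{\WSM}{\mathsf{WSM}}
\newcommand{\SSM}{\mathsf{SSM}}

\title{A Short Proof of Strong Spatial Mixing for Colorings on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Strong spatial mixing (SSM) says that the color of a vertex in a random coloring is nearly unaffected by distant vertices, even after the colors of some nearby vertices have been fixed. Efthymiou, Galanis, Hayes, \v{S}tefankovi\v{c} and Vigoda (2019) proved SSM for $q$-colorings of the $(d+1)$-regular tree when $q\geq 1.59d+\beta$, for an absolute constant $\beta$. Their proof bounds the Jacobian matrix of the tree recursion, as does the later proof of Chen, Liu, Mani and Moitra (2023) for $q\geq d+4$. We give a short, self-contained proof of the 2019 theorem, with $\beta=4$, that uses no matrices. We compare marginals in Hellinger distance, where an identity removes the normalizing constant from the recursion. What remains is a union bound and an inequality about a single color. With one more page, the method gives SSM for $q\geq d+3$, at a rate that depends on $q$.
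\end{abstract}

\section{Introduction}

Fix the colors of some vertices of a tree, and color the rest uniformly at random subject to the coloring being proper. If we now alter some of the fixed colors, all of them far from the root, can the root tell the difference? Strong spatial mixing ($\SSM$) is the assertion that the effect on the root tends to zero with the distance to the altered vertices, wherever the other fixed vertices lie. Weak spatial mixing ($\WSM$) asks for this only when every fixed vertex is far from the root. The strong version is the one used in approximate counting, most famously in Weitz's algorithm for the hard-core model~\cite{Weitz}.

For $q$-colorings of the $(d+1)$-regular tree $\Treed$, Jonasson~\cite{Jonasson} showed that $q\geq d+2$ suffices for $\WSM$; with fewer colors, the leaves can determine the color of the root. Progress on $\SSM$ was slower. Ge and \v{S}tefankovi\v{c}~\cite{GS} obtained it for $q$ above roughly $1.763d$, and Gamarnik, Katz and Misra~\cite{GKM} reached the same ratio on triangle-free graphs. Efthymiou, Galanis, Hayes, \v{S}tefankovi\v{c} and Vigoda~\cite{EGHSV} lowered the ratio on trees to $1.59$. Chen, Liu, Mani and Moitra~\cite{CLMM} then proved $\SSM$ for $q\geq d+4$, and Bencs, Berrekkal and Regts~\cite{BBR} developed a parallel argument for the antiferromagnetic Potts model. According to~\cite{DSV}, D'Ambrosio has recently announced $\SSM$ for $q\geq d+2$; we have not seen that argument and cannot compare ours with it.

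The purpose of this paper is to give a short proof of the main theorem of~\cite{EGHSV}, with an explicit additive constant.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
If $q,d$ are positive integers with $q\geq 1.59d+4$, then $q$-colorings of $\Treed$ have strong spatial mixing, at an exponential rate independent of $q$ and $d$.
\end{theorem}

The number $1.59$ plays no special role in our proof: any constant larger than $1+1/e\approx 1.368$ can be used, with a rate that depends on the constant.

The proof in~\cite{EGHSV} combines an analysis of the Jacobian of the tree recursion that tracks blocked colors, a norm inequality for a non-symmetric matrix, and upper and lower bounds on the marginals over two levels of the tree. The closest arguments to ours are the cleaner ones of~\cite{CLMM,BBR}, and we take two ideas from them. The first is to work with square roots: the potential function of~\cite{CLMM} behaves like a square root near zero, and~\cite{BBR} uses the square root itself. The second is to obtain the contraction from $se^{-s}\leq 1/e$. In particular, our Theorem~\ref{thm:contraction} is a relative of~\cite[Theorem~7]{BBR}.

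Those arguments still differentiate the whole recursion, whose normalizing constant couples all the colors. One therefore computes a Jacobian matrix, factors it, bounds the norm of a block matrix, and integrates along a path between the two inputs. The estimates on the marginals must then hold along this path as well as at its ends. Our observation is that the normalizing constant need not be differentiated, because an exact identity removes it beforehand. The colors then decouple and the matrix analysis disappears. We differentiate a single real-valued function, and our only estimate on the marginals is a union bound, applied to the two given boundary conditions.

Section~\ref{sec:definitions} contains the definitions and the formal statements. Section~\ref{sec:approach} derives the contraction from three lemmas, which are proved in Sections~\ref{sec:normalize} and~\ref{sec:onecolor}, and Section~\ref{sec:mainproof} finishes the proof. Section~\ref{sec:fewer} is not needed for Theorem~\ref{thm:informal}. It shows that the simplification does not depend on having many spare colors, by extending the argument to $q\geq d+3$, with a rate that depends on $q$.

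\section{Definitions}\label{sec:definitions}

For a finite $q$-colorable graph $G=(V,E)$, let $\mu_G$ be the uniform distribution on its proper colorings $\sigma:V\to[q]$. Write $\sigma_\Lambda$ for the restriction of $\sigma$ to $\Lambda\subseteq V$. A map $\eta:\Lambda\to[q]$ is \emph{extendible} if it is the restriction of some proper coloring. We use the notion of $\SSM$ from~\cite{EGHSV}.

\begin{definition}\label{def:SSM}
Let $\zeta:\mathbb{Z}_{\geq 0}\to[0,1]$. The $q$-coloring model has \emph{strong spatial mixing on $G$ with decay rate $\zeta$} if
\begin{equation}\label{eq:SSM}
\big|\mu_G(\sigma_\rho=c\mid\sigma_\Lambda=\eta)-\mu_G(\sigma_\rho=c\mid\sigma_\Lambda=\eta')\big|\leq\zeta\big(\dist(\rho,\Delta)\big)
\end{equation}
for all $\rho\in V$, $c\in[q]$, $\Lambda\subseteq V$ and extendible $\eta,\eta':\Lambda\to[q]$. Here $\Delta=\{u\in\Lambda:\eta(u)\neq\eta'(u)\}$ and $\zeta(\infty)=0$. On an infinite graph, we require this of every finite subgraph.
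\end{definition}

The following is the main theorem of~\cite{EGHSV}, with explicit values for all of its constants.

\begin{theorem}\label{thm:main}
For all positive integers $q,d$ with $q\geq 1.59d+4$, the $q$-coloring model has strong spatial mixing on $\Treed$ with decay rate $\zeta(\ell)=\min\{1,\,4\cdot(4/5)^{\ell}\}$.
\end{theorem}

The extension proved in Section~\ref{sec:fewer} is as follows.

\begin{theorem}\label{thm:fewer}
For all positive integers $q,d$ with $q\geq d+3$, the $q$-coloring model has strong spatial mixing on $\Treed$ with decay rate $\zeta(\ell)=\min\{1,\,3\sqrt{q}\,e^{-\ell/(50q)}\}$.
\end{theorem}

\section{Proof Approach}\label{sec:approach}

Different components of a graph are colored independently, so it is enough to prove~\eqref{eq:SSM} for a finite tree $T$ of maximum degree at most $d+1$, and for $\Delta\neq\emptyset$. From now on we fix $T,\rho,\Lambda,\eta,\eta'$, and we root $T$ at $\rho$. The vertices of $\Lambda$ are called \emph{frozen} and the others \emph{free}.

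Let $T_v$ be the subtree formed by a vertex $v$ and its descendants. Let $\pib_v=(\pi_v(c))_{c\in[q]}$ be the distribution of the color of $v$ in a uniformly random proper coloring of $T_v$ that agrees with $\eta$. Such colorings exist since $\eta$ is extendible. Throughout, a prime denotes the same quantity for $\eta'$, so the left side of~\eqref{eq:SSM} is $|\pi_\rho(c)-\pi'_\rho(c)|$.

For vectors $\wb,\wb'\in\mathbb{R}_{\geq 0}^q$ and a vertex $v$, define
\[
H(\wb,\wb'):=\sum_{c\in[q]}\Big(\sqrt{w(c)}-\sqrt{w'(c)}\Big)^2,\qquad H_v:=H(\pib_v,\pib'_v).
\]
Thus $H_v\in[0,2]$ is the squared Hellinger distance between the two marginals at $v$. Theorem~\ref{thm:main} follows by iterating the next bound.

\begin{theorem}\label{thm:contraction}
Let $q\geq d+4$, and let $v$ be a free vertex with no child in $\Delta$. If $F$ is the set of free children of $v$, then
\[
H_v\leq\frac{1}{e(q-d-3)}\sum_{u\in F}H_u.
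\]
\end{theorem}

\subsection{The three main lemmas}

Let $v$ be free. To color $T_v$ so that $v$ gets color $c$, we choose for each child $u$ a coloring of $T_u$ in which $u$ avoids $c$. This gives the standard recursion
\begin{equation}\label{eq:recursion}
\pib_v=\frac{\wb_v}{Z_v},\qquad\text{where}\quad w_v(c):=\prod_{u\text{ child of }v}\big(1-\pi_u(c)\big),\quad Z_v:=\sum_{c\in[q]}w_v(c).
\end{equation}
We treat the division and the product separately. The first lemma says that we divide by a large number.

\begin{lemma}\label{lem:union}
If $v$ is free and has $k<q$ children, then $Z_v\geq q-k$, and $\pi_v(c)\leq 1/Z_v$ for all $c\in[q]$. The same holds for $Z'_v$ and $\pib'_v$.
\end{lemma}

The second lemma says that the division shrinks $H$ accordingly, even though the two vectors are divided by different numbers.

\begin{lemma}\label{lem:normalize}
If the entries of $\wb,\wb'\in\mathbb{R}^q_{\geq 0}$ have sums $Z,Z'>0$, then
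\[
H(\wb/Z,\wb'/Z')\leq H(\wb,\wb')/\sqrt{ZZ'}.
\]
\end{lemma}

The product in~\eqref{eq:recursion} involves only one color, and the third lemma deals with it.

\begin{lemma}\label{lem:onecolor}
If $0<\eps<1$ and $x_1,\dots,x_n,y_1,\dots,y_n\in[0,\eps]$, then
\[
\bigg(\prod_{i=1}^n\sqrt{1-x_i}-\prod_{i=1}^n\sqrt{1-y_i}\bigg)^2\leq\frac{1}{e(1-\eps)^2}\sum_{i=1}^n\big(\sqrt{x_i}-\sqrt{y_i}\big)^2.
\]
\end{lemma}

Before proving the lemmas, we put them together.

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Let $m=q-d-1\geq 3$. By Lemma~\ref{lem:union}, we have $Z_v,Z'_v\geq m$, and $\pi_u(c),\pi'_u(c)\leq 1/m$ for all $u\in F$ and $c\in[q]$.

Each frozen child of $v$ has the same color under $\eta$ and $\eta'$. If $c$ is one of these colors, then $w_v(c)=w'_v(c)=0$. Otherwise the frozen children contribute factors of $1$ to $w_v(c)$ and $w'_v(c)$, and Lemma~\ref{lem:onecolor} applies to the remaining factors with $\eps=1/m$. In both cases,
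\[
\Big(\sqrt{w_v(c)}-\sqrt{w'_v(c)}\Big)^2\leq\frac{1}{e(1-1/m)^2}\sum_{u\in F}\Big(\sqrt{\pi_u(c)}-\sqrt{\pi'_u(c)}\Big)^2.
\]
Summing over $c$ and using Lemma~\ref{lem:normalize}, we get
\[
H_v\leq\frac{H(\wb_v,\wb'_v)}{m}\leq\frac{1}{e\,m(1-1/m)^2}\sum_{u\in F}H_u.
\]
Finally, $m(1-1/m)^2\geq m-2=q-d-3$.
\end{proof}

\section{The normalizing constant: proofs of Lemmas~\ref{lem:union} and~\ref{lem:normalize}}\label{sec:normalize}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
The union bound gives $w_v(c)\geq 1-\sum_u\pi_u(c)$, where $u$ ranges over the $k$ children. Summing over $c$ gives $Z_v\geq q-k$. Since $w_v(c)\leq 1$, we have $\pi_v(c)\leq 1/Z_v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normalize}]
The lemma follows from the identity\footnote{This is the law of cosines for the vectors $\sqrt{\wb}$ and $\sqrt{\wb'}$. Its use for comparing normalized vectors is classical; see Dunkl and Williams~\cite{DW}.}
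\[
H(\wb,\wb')=\big(\sqrt{Z}-\sqrt{Z'}\big)^2+\sqrt{ZZ'}\,H(\wb/Z,\wb'/Z'),
\]
both sides of which expand to $Z+Z'-2\sum_c\sqrt{w(c)w'(c)}$.
\end{proof}

\section{One color at a time: proof of Lemma~\ref{lem:onecolor}}\label{sec:onecolor}

\begin{proof}[Proof of Lemma~\ref{lem:onecolor}]
For $\ab$ in the cube $[0,\sqrt{\eps}]^n$, let $g(\ab)=\prod_i\sqrt{1-a_i^2}$ and $s=\sum_ia_i^2$. Then $g(\ab)^2\leq e^{-s}$, so
\[
\|\nabla g(\ab)\|_2^2=g(\ab)^2\sum_{i=1}^n\frac{a_i^2}{(1-a_i^2)^2}\leq\frac{se^{-s}}{(1-\eps)^2}\leq\frac{1}{e(1-\eps)^2}.
\]
The lemma is the resulting Lipschitz bound for $g$ at the points $(\sqrt{x_i})_i$ and $(\sqrt{y_i})_i$ of the cube.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $q-d-3\geq 0.59(d+1)$, we have
\[
U:=\frac{d+1}{e(q-d-3)}\leq\frac{1}{0.59\,e}<\Big(\frac45\Big)^2.
\]
We show by induction on $k\geq 0$ that $H_v\leq 2U^k$ whenever $\dist(v,\Delta)>k$. This is clear for $k=0$, so let $k\geq 1$. If $v$ is frozen, then $H_v=0$ because $v\notin\Delta$. If $v$ is free, then each of its at most $d+1$ children $u$ has $\dist(u,\Delta)>k-1$. Hence $u\notin\Delta$ and $H_u\leq 2U^{k-1}$, and Theorem~\ref{thm:contraction} gives $H_v\leq 2U^k$.

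Let $\ell=\dist(\rho,\Delta)$. The left side of~\eqref{eq:SSM} is always at most $1$, which settles the case $\ell=0$. For $\ell\geq 1$, we take $k=\ell-1$ and obtain, for every color $c$,
\[
|\pi_\rho(c)-\pi'_\rho(c)|\leq 2\Big|\sqrt{\pi_\rho(c)}-\sqrt{\pi'_\rho(c)}\Big|\leq 2\sqrt{H_\rho}\leq 2\sqrt2\,(4/5)^{\ell-1}\leq 4\cdot(4/5)^{\ell}.\qedhere
\]
\end{proof}

\section{Fewer colors: proof of Theorem~\ref{thm:fewer}}\label{sec:fewer}

To reach $q\geq d+3$ we keep Lemma~\ref{lem:normalize} and sharpen the other two estimates. We replace the union bound on $Z_v$ by a convexity bound, in the spirit of~\cite{DF,GKM}. We also attach a weight to each vertex, a device used in~\cite{CLMM,BBR}.

\begin{proof}[Proof of Theorem~\ref{thm:fewer}]
For a free vertex $v$, define
\[
\eps_v:=\frac{1}{\min\{Z_v,Z'_v\}},\qquad\omega_v:=1-\tfrac23\eps_v,\qquad t_v(c):=-\ln\big(1-\pi_v(c)\big),\qquad D_v:=H(\tb_v,\tb'_v).
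\]
By Lemma~\ref{lem:union}, the entries of $\pib_v$ and $\pib'_v$ are at most $\eps_v$, and $\eps_v\leq 1/2$. If $v\neq\rho$, then $v$ has at most $d$ children, so $\eps_v\leq 1/3$. Also $\eps_v\geq 1/q$, since $Z_v\leq q$. We will show that $R_v:=D_v/\omega_v$ contracts.

\medskip\noindent\emph{Estimates at one vertex.}
Let $v\neq\rho$ be free. For $0<x\leq 1/3$, the power series of the logarithm gives
\[
1+\frac x2\leq\frac{-\ln(1-x)}{x}\leq 1+\frac x2+\frac{x^2}{3(1-x)}\leq 1+\frac{2x}{3}.
\]
The upper bound yields
\begin{equation}\label{eq:mass}
\sum_c t_v(c)\leq 1+\tfrac23\eps_v=2-\omega_v,
\end{equation}
and likewise for $\tb'_v$. As $\omega_v\geq 7/9$, it follows that $R_v\leq 2(2-\omega_v)/\omega_v<4$. The lower bound shows that $\varphi(a)=\sqrt{-\ln(1-a^2)}$ satisfies, for $x=a^2\in(0,\eps_v]$,
\[
\Big(\frac{d\varphi}{da}\Big)^{-2}=(1-x)^2\,\frac{-\ln(1-x)}{x}\geq(1-x)^2\Big(1+\frac x2\Big)\geq 1-\tfrac32\eps_v.
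\]
Since $\sqrt{t_v(c)}=\varphi\big(\sqrt{\pi_v(c)}\big)$, the mean value theorem gives
\begin{equation}\label{eq:convert}
\big(1-\tfrac32\eps_v\big)D_v\leq H_v.
\end{equation}

\noindent\emph{One step of the recursion.}
Let $v$ be a free vertex, possibly $\rho$, with no child in $\Delta$. Let $F$ be its set of free children, and let $Q$ be the set of colors not used by its frozen children. For $c\notin Q$ we have $w_v(c)=w'_v(c)=0$. For $c\in Q$ we have $\sqrt{w_v(c)}=\exp(-\|\ab\|_2^2/2)$ with $\ab=\big(\sqrt{t_u(c)}\big)_{u\in F}$, and likewise for $w'_v(c)$. The gradient of this function of $\ab$ has squared norm $se^{-s}\leq 1/e$, where $s=\|\ab\|_2^2$. Summing the squared Lipschitz bounds over $c$ and applying Lemma~\ref{lem:normalize}, we get
\begin{equation}\label{eq:step}
H_v\leq\eps_v\,H(\wb_v,\wb'_v)\leq\frac{\eps_v}{e}\sum_{u\in F}D_u.
\end{equation}

Suppose in addition that $v\neq\rho$, so that $|Q|\geq q-(d-|F|)\geq|F|+3$. Using $e^{1-s}\geq 2-s$ and then~\eqref{eq:mass}, we find
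\[
eZ_v=\sum_{c\in Q}\exp\Big(1-\sum_{u\in F}t_u(c)\Big)\geq 2|Q|-\sum_{u\in F}(2-\omega_u)\geq 6+\sum_{u\in F}\omega_u.
\]
The same holds for $Z'_v$, and hence $\sum_{u\in F}\omega_u\leq e/\eps_v-6$. Together with~\eqref{eq:convert} and~\eqref{eq:step}, this gives
\[
\big(1-\tfrac{13}{6}\eps_v\big)R_v\leq\big(1-\tfrac32\eps_v\big)\omega_vR_v\leq H_v\leq\frac{\eps_v}{e}\sum_{u\in F}\omega_uR_u\leq\big(1-\tfrac6e\eps_v\big)\max_{u\in F}R_u,
\]
where an empty maximum is $0$. Since $\frac6e-\frac{13}{6}>\frac1{25}$ and $\frac1q\leq\eps_v\leq\frac13$, we conclude that
\[
R_v\leq\theta\max_{u\in F}R_u,\qquad\text{where }\theta:=1-\frac{1}{25q}.
\]

\noindent\emph{Iteration.}
Induction on $k\geq 0$, as in Section~\ref{sec:mainproof}, now gives $D_v\leq R_v\leq 4\theta^k$ for every free $v\neq\rho$ with $\dist(v,\Delta)>k$. Let $\ell=\dist(\rho,\Delta)$. We may assume that $\ell\geq 2$, since $\zeta(0)=\zeta(1)=1$, and then that $\rho$ is free, since otherwise $H_\rho=0$. By~\eqref{eq:step},
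\[
H_\rho\leq\frac{d+1}{2e}\cdot 4\theta^{\ell-2}\leq q\,\theta^{\ell-2}.
\]
Therefore $|\pi_\rho(c)-\pi'_\rho(c)|\leq 2\sqrt{H_\rho}\leq 2\sqrt q\,\theta^{\ell/2-1}\leq 3\sqrt q\,e^{-\ell/(50q)}$ for every color $c$.
\end{proof}

\end{document}
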